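\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\gen}{\operatorname{gen}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}

\title{The Federated PAC-Bayesian Bound on Non-IID Data:\\
A Counterexample and a Short Proof of the Sharp Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Liu, Ding and Zhang stated a PAC-Bayesian bound for federated learning
(FL) in which the clients' KL divergences are averaged with the aggregation
weights. We set out to simplify its proof, but the bound cannot be proved as
stated: it is false for every number $K\ge2$ of clients and every choice of
weights. It becomes true once its last term is multiplied by the mean of the
reciprocal weights. We prove this in a few lines and show that no smaller
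factor works. The same argument gives the original complexity term, unchanged,
when all clients deploy the mixture of the local posteriors.
\end{abstract}

\section{Introduction}
In \emph{federated learning} (FL), $K$ clients train models on private samples
of size $n$, which may come from different distributions. A basic question is
whether the generalization error is governed by the local sample size $n$ or by
the total size $Kn$.

The main theorem of Zhao et al.~\cite[Theorem~1]{zhao}, reproduced as
\eqref{claim} below, lets every client choose its own posterior, charges only
the \emph{average} KL divergence, and still obtains the sample size $Kn$. These
three features are incompatible. If every client memorizes its data, then adding
clients changes neither the average divergence nor the average overfitting. We
therefore do not prove that theorem at its stated strength. We refute it, and we
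give a short proof of an optimal correction.

\medskip\noindent\textbf{Related works.}
For one client the bound is Catoni's, in the form given by
Alquier~\cite[Theorem~2.1]{alquier}; see also \cite[Theorem~3]{germain16}. For
several samples, bounds with the \emph{unweighted sum} of divergences are known
from multi-task learning. Pentina et al.~\cite{pentina} derive one from the
Donsker--Varadhan formula and Hoeffding's lemma. The closest result to ours is
the Catoni-type bound of Zakerinia and Lampert~\cite{zakerinia}, which already
gives each task its own temperature. In FL, Sefidgaran et al.~\cite{sefidgaran}
obtain a bound with averaged divergences, whose denominator involves the local
sample size. Our tools are classical. The Jensen step below is the easy half of
the Donsker--Varadhan formula, used directly as in \cite{germain09}, and
multiplying or averaging nonnegative variables of mean at most one is the usual
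way to merge e-values~\cite{vovk}. We know of no earlier record of the error
in~\cite{zhao}.

\medskip\noindent\textbf{Our contributions.}
\textbf{First}, we prove a corrected bound for arbitrary weights and
client-specific priors, under the assumptions of \cite{zhao}
(Theorem~\ref{local}). \textbf{Second}, we recover the original complexity term
for a shared global model (Theorem~\ref{global}). \textbf{Finally}, one finite
example shows that the original bound can fail on every sample, locates the
faulty step, and proves that our correction factor is the smallest possible
(Section~\ref{evaluation}).

\section{Problem Setting}
We keep the setting of \cite{zhao}. Client $k$ holds a sample
$S_k=(x_{k,i},y_{k,i})_{i=1}^n\sim D_k^{\otimes n}$, and $S_1,\dots,S_K$ are
independent. It also holds a prior $P_k$ on the hypothesis class $\mathcal H$,
fixed before the data are drawn. The loss $\ell(h(x),y)$ is jointly measurable
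in $(h,x,y)$ and lies in $[0,C]$. Put
\[
L_k(h)=\E_{(x,y)\sim D_k}\ell(h(x),y),\qquad
\hat L_k(h)=\frac1n\sum_{i=1}^n\ell(h(x_{k,i}),y_{k,i}),\qquad
\gen_k=L_k-\hat L_k .
\]
For posteriors $Q=(Q_1,\dots,Q_K)$, the \emph{population risk} and the
\emph{empirical risk} are
\[
L(Q)=\frac1K\sum_{k=1}^K\E_{Q_k}L_k,\qquad
\hat L(Q)=\frac1K\sum_{k=1}^K\E_{Q_k}\hat L_k .
\]
As usual, $\KL(Q_k\|P_k)=\E_{Q_k}\log(dQ_k/dP_k)$, with value $+\infty$ if there
is no density. We write $\E_S$ for expectation over the samples.

Let $p(1),\dots,p(K)$ be positive aggregation weights with sum one. The claim of
\cite[Theorem~1]{zhao} is that, with probability greater than $1-\delta$, all
$Q$ satisfy
\begin{equation}\label{claim}
L(Q)\le\hat L(Q)+\frac{\sum_k p(k)\KL(Q_k\|P_k)+\log\frac1\delta}{\lambda}
+\frac{\lambda C^2}{8Kn}.
\end{equation}
Here $\lambda>0$ is fixed but arbitrary, as in the proof given there.

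A small case already contradicts \eqref{claim}. Take $K=10$, $n=1$,
$\delta=0.05$, $\lambda=16$, fair binary labels, the zero-one loss, and uniform
priors on the two constant classifiers. Let $Q_k$ be the point mass at the
classifier that outputs the label seen by client $k$. Then $L(Q)=1/2$,
$\hat L(Q)=0$, and each divergence is $\log2$. On every sample, \eqref{claim}
reads $1/2\le(\log40)/16+1/5$, whose right side is below $0.44$.

We use two textbook facts. \emph{Hoeffding's lemma}~\cite{hoeffding} says that
$\E e^{s(U-\E U)}\le e^{s^2C^2/8}$ for all real $s$ if $U$ lies in an interval
of length $C$. Applied with $s=-t/n$ to each of the $n$ losses of client $k$, it
gives
\begin{equation}\label{hoeffding}
\E_S\,e^{t\gen_k(h)}\le e^{t^2C^2/(8n)}\qquad(h\in\mathcal H,\ t>0).
\end{equation}
\emph{Markov's inequality} says that $\mathbb P(W>1/\delta)<\delta$ if $W\ge0$
and $\E W\le1$. The inequality is strict because
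$\E W>\mathbb P(W>1/\delta)/\delta$ whenever this probability is positive.

\section{Main theorem}
We allow any weights in $(0,1]$, whatever their sum. The choice $w_k=p(k)$ gives
the correction of \eqref{claim}.

\begin{theorem}[Corrected federated PAC-Bayesian bound]\label{local}
Fix $\lambda>0$, $\delta\in(0,1]$ and $w\in(0,1]^K$, and let
$\kappa(w)=\frac1K\sum_k1/w_k$. With probability greater than $1-\delta$, all
$Q=(Q_1,\dots,Q_K)$ satisfy
\begin{equation}\label{main}
L(Q)\le\hat L(Q)+\frac{\sum_k w_k\KL(Q_k\|P_k)+\log\frac1\delta}{\lambda}
+\kappa(w)\,\frac{\lambda C^2}{8Kn}.
\end{equation}
\end{theorem}

\begin{proof}
Set
\[
t_k=\frac{\lambda}{Kw_k},\qquad
\varphi_k=t_k\gen_k-\frac{t_k^2C^2}{8n},\qquad
Z_k=\E_{P_k}e^{\varphi_k}.
\]
By \eqref{hoeffding} and Tonelli's theorem, $\E_SZ_k\le1$. The $Z_k$ are
independent and $z\mapsto z^{w_k}$ is concave, so $W=\prod_kZ_k^{w_k}$ has mean
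at most one. Hence $W\le1/\delta$ with probability greater than $1-\delta$. Fix
a sample in this event.

We may assume that every divergence is finite. With $f_k=dQ_k/dP_k$, Jensen's
inequality gives
\begin{equation}\label{jensen}
\E_{Q_k}\varphi_k-\KL(Q_k\|P_k)
=\E_{Q_k}\log\frac{e^{\varphi_k}}{f_k}
\le\log\int_{\{f_k>0\}}e^{\varphi_k}\,dP_k\le\log Z_k .
\end{equation}
Multiply by $w_k$ and sum over $k$. Since $w_kt_k=\lambda/K$, we get
\[
\lambda\bigl(L(Q)-\hat L(Q)\bigr)-\kappa(w)\frac{\lambda^2C^2}{8Kn}
-\sum_kw_k\KL(Q_k\|P_k)\le\log W\le\log\frac1\delta .\qedhere
\]
\end{proof}

For $w=p$, the only difference from \eqref{claim} is the factor $\kappa(p)$. By
Cauchy--Schwarz, $\kappa(p)\ge K$, with equality for uniform weights. For
$w=(1,\dots,1)$ the factor is one, and we recover the multi-task bound with the
unweighted sum of divergences. Writing $p_{\max}=\max_kp(k)$ and applying the
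theorem to $p/p_{\max}$ and $\lambda/p_{\max}$ also shows that, in the case
$w=p$, the term $\log\frac1\delta$ may be lowered to $p_{\max}\log\frac1\delta$.

The shortest earlier route we know to a correct bound of this kind runs the
one-sample proof on $\mathcal H^K$ and then splits the divergence of a product
measure. The proof above needs neither a joint posterior nor an identity for its
divergence, and it handles unequal weights at the same time. Unlike the
arguments in \cite{zhao,alquier}, it also uses no variational formula and no
supremum inside an expectation. The saving is modest, since the standard proof
is already short, but the omitted step is the one at which \cite{zhao} goes
wrong.

The best $\lambda$ depends on $Q$, so it cannot simply be substituted into
\eqref{main}. We use the known device of slicing according to the value of the
divergence; see, for example, \cite{rodriguez}.

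\begin{corollary}[Tuning $\lambda$]
Let $B(Q)=\sum_kw_k\KL(Q_k\|P_k)$. With probability greater than $1-\delta$, all
$Q$ satisfy
\[
L(Q)\le\hat L(Q)+C\sqrt{\kappa(w)\,
\frac{B(Q)+1+\log\frac{2Kn}{\delta}}{2Kn}} .
\]
\end{corollary}

\begin{proof}
For $j=1,\dots,2Kn$, put $b_j=j+\log(2Kn/\delta)$ and apply Theorem~\ref{local}
with failure probability $\delta/(2Kn)$ and
$\lambda_j=\sqrt{8Knb_j/\kappa(w)}/C$. By a union bound, with probability
greater than $1-\delta$, for all these $j$ and all $Q$,
\[
B(Q)\le j\quad\Longrightarrow\quad
L(Q)-\hat L(Q)\le C\sqrt{\kappa(w)b_j/(2Kn)} .
\]
If $B(Q)<2Kn$, take $j=\lfloor B(Q)\rfloor+1$. Otherwise the assertion is
trivial, because $\kappa(w)\ge1$ and $L(Q)-\hat L(Q)\le C$.
\end{proof}

The factor $\kappa(p)$ disappears if all clients deploy the same mixture.

\begin{theorem}[Shared global model]\label{global}
Fix $\lambda>0$ and $\delta\in(0,1]$. With probability greater than $1-\delta$,
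for all $Q_1,\dots,Q_K$, the mixture $M=\sum_kp(k)Q_k$ satisfies
\[
L(M,\dots,M)\le\hat L(M,\dots,M)
+\frac{\sum_kp(k)\KL(Q_k\|P_k)+\log\frac1\delta}{\lambda}
+\frac{\lambda C^2}{8Kn}.
\]
In particular, \eqref{claim} holds as stated when restricted to $Q_1=\dots=Q_K$.
\end{theorem}

\begin{proof}
Use the same function
$\varphi=\frac\lambda K\sum_j\gen_j-\frac{\lambda^2C^2}{8Kn}$ for every client,
and let $Z_k=\E_{P_k}e^{\varphi}$. Independence of the samples and
\eqref{hoeffding} with $t=\lambda/K$ give $\E_SZ_k\le1$. Thus
$W=\prod_kZ_k^{p(k)}\le\sum_kp(k)Z_k$ has mean at most one, and $W\le1/\delta$
with probability greater than $1-\delta$. On this event, summing \eqref{jensen}
with weights $p(k)$ gives
$\E_M\varphi-\sum_kp(k)\KL(Q_k\|P_k)\le\log\frac1\delta$, which is the
assertion.
\end{proof}

\section{Optimizing the corrected bound}
The right side of \eqref{main} separates over the clients, and client $k$ has to
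minimize $t_k\E_{Q_k}\hat L_k+\KL(Q_k\|P_k)$. Inequality \eqref{jensen} holds for
any bounded measurable $\varphi_k$, with equality when $f_k$ is proportional to
$e^{\varphi_k}$. Taking $\varphi_k=-t_k\hat L_k$ shows that the minimum is
attained at the Gibbs posterior
\[
\frac{dQ_k}{dP_k}=\frac{e^{-t_k\hat L_k}}{\E_{P_k}e^{-t_k\hat L_k}} .
\]

\noindent\textbf{Link with FedPB.}
For $w=p$, and with $K\lambda$ in place of $\lambda$, the local objective is
proportional to $\lambda\E_{Q_k}\hat L_k+p(k)\KL(Q_k\|P_k)$. This is the
objective of the FedPB algorithm of \cite{zhao}. For fixed priors, minimizing it
therefore still minimizes a valid bound, although the value of the bound is
larger than claimed. Our theorems do not cover the second phase of FedPB, which
makes the priors depend on the training data.

\section{Evaluation}\label{evaluation}
We test both bounds on a problem where everything can be computed exactly. The
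input space $\mathcal X$ is a union of $K$ disjoint blocks, each with $m\ge n$
points. Under $D_k$, the input is uniform on block $k$ and the label is $0$. Let
$\mathcal H=\{0,1\}^{\mathcal X}$, let the loss be $C\cdot\mathbf 1[h(x)\ne y]$,
and let every $P_k$ be the uniform distribution $P$ on $\mathcal H$.

Let $A_k$ be the set of inputs occurring in $S_k$, so that $1\le|A_k|\le n$.
Given $u_k\in[0,1]$, let $Q_k$ make the bits $h(x)$ independent, with mean
$(1-u_k)/2$ for $x\in A_k$ and mean $1/2$ elsewhere. On every sample,
\begin{equation}\label{example}
\E_{Q_k}\gen_k=\frac{Cu_k}{2}\Bigl(1-\frac{|A_k|}{m}\Bigr)
\ge\frac{Cu_k}{2}\Bigl(1-\frac nm\Bigr),\qquad
\KL(Q_k\|P_k)=|A_k|\,\psi(u_k)\le n\psi(u_k),
\end{equation}
where
\[
\psi(u)=\frac{1+u}{2}\log(1+u)+\frac{1-u}{2}\log(1-u)
=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)} .
\]
The coefficients sum to $\psi(1)=\log2<1$, so $\psi(u)\le u^2/2+u^4$ on $[0,1]$.

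\subsection{The original bound}

\begin{proposition}\label{false}
Let $K\ge2$, let $p$ be any aggregation weights, and let $\delta\in(0,1]$ and
$n\ge4\log\frac1\delta$. For $m=100n$, $\lambda=4n/C$ and $u_1=\dots=u_K=1$,
inequality \eqref{claim} fails on every sample.
\end{proposition}

\begin{proof}
By \eqref{example}, $L(Q)-\hat L(Q)\ge0.495\,C$, whereas the last two terms of
\eqref{claim} add up to at most
\[
C\Bigl(\frac{\log2}{4}+\frac1{16}+\frac1{2K}\Bigr)<0.486\,C .\qedhere
\]
\end{proof}

The same posteriors refute \cite[Corollary~1]{zhao}. For a finite grid $\Xi$,
that corollary bounds $L(Q)-\hat L(Q)$ by
$C\sqrt{(\sum_kp(k)\KL(Q_k\|P_k)+\log(|\Xi|/\delta))/(2Kn)}$. Once
$n\ge4\log(|\Xi|/\delta)$, this is at most $C\sqrt{(\log2+1/4)/4}<0.486\,C$.

\subsection{The aggregated posterior}
The proof in \cite{zhao} uses the geometric aggregates
$\bar Q=\prod_kQ_k^{p(k)}$ and $\bar P=\prod_kP_k^{p(k)}$. Its change of measure
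is from $\bigotimes_kP_k$ to $\bigotimes_kQ_k$, which costs
$\sum_k\KL(Q_k\|P_k)$. The proof charges $\KL(\bar Q\|\bar P)$ instead, and
equates this with $\sum_kp(k)\KL(Q_k\|P_k)$.

In Proposition~\ref{false}, $\bar P=P$ and $Q_k$ is uniform on the hypotheses
that vanish on $A_k$. The product $\bar Q$ has mass less than one. Once
normalized, it is uniform on the hypotheses that vanish on $\bigcup_kA_k$, so
\[
\KL(\bar Q\|\bar P)=\sum_k|A_k|\log2=\sum_k\KL(Q_k\|P_k)
>\sum_kp(k)\KL(Q_k\|P_k).
\]
Moreover, $\bar Q$ and $Q_k$ induce the same law on block $k$, so they have the
same population and empirical risks for client $k$. Hence \eqref{claim} remains
false if its risks are read as those of $\bar Q$. In particular, the mixture in
Theorem~\ref{global} cannot be replaced by the geometric aggregate.

\subsection{Dependence on the number of clients}

\begin{proposition}[The factor $\kappa(w)$ is optimal]\label{sharp}
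Fix $K$, $C$, $\delta$ and $w\in(0,1]^K$, and replace $\kappa(w)$ in
\eqref{main} by a number $a$. Suppose that for every $n$, every $\lambda>0$ and
every learning problem, with positive probability all $Q$ satisfy the resulting
inequality. Then $a\ge\kappa(w)$.
\end{proposition}

\begin{proof}
Write $\kappa=\kappa(w)$ and fix $0<\theta\le\min_kw_k$. Take $m=n^2$,
$\lambda=2Kn\theta/C$ and $u_k=\theta/w_k$. By \eqref{example}, on every sample,
\[
\lambda\bigl(L(Q)-\hat L(Q)\bigr)\ge Kn\theta^2\kappa\Bigl(1-\frac1n\Bigr),
\qquad
\sum_kw_k\KL(Q_k\|P_k)\le\frac{Kn\theta^2\kappa}{2}+n\theta^4\sum_kw_k^{-3}.
\]
Also $\lambda^2C^2/(8Kn)=Kn\theta^2/2$. The assumed inequality holds on at least
one sample. Multiplying it by $\lambda/(Kn\theta^2)$ gives
\[
\kappa\Bigl(1-\frac1n\Bigr)\le\frac\kappa2+\frac{\theta^2}{K}\sum_kw_k^{-3}
+\frac{\log(1/\delta)}{Kn\theta^2}+\frac a2 .
\]
Let $n\to\infty$ and then $\theta\to0$ to obtain $\kappa\le a$.
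\end{proof}

By Theorem~\ref{local} and Proposition~\ref{sharp}, a bound of the form
\eqref{main} with factor $a$ is valid in general if and only if $a\ge\kappa(w)$.
Keeping the last term of \eqref{claim} thus forces $w=(1,\dots,1)$. Keeping its
weights forces a last term of at least $\lambda C^2/(8n)$, which does not
decrease as clients are added.

\end{document}
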